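# Worst-Case Accuracy of Decoupling in Finite-Buffer Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vellambi, Torabkhani and Fekri estimate the throughput and delay of a finite-buffer line of erasure links by splitting its Markov chain into one small chain per node. We determine how wrong this can be. Over all line networks, the supremum of the ratio of estimated to true capacity is exactly $\gamma_2$, the reciprocal of the limiting current of the totally asymmetric exclusion process with two places per site; it satisfies $2\le\gamma_2<2.92$. The supremum is approached by long lines with unit buffers in which every other link is very lossy. The estimate is never below half the capacity, and when all buffers hold at least $m$ packets its worst-case relative error lies between $1/m$ and $4/m$. The estimate of the mean delay has no such guarantee: on four-hop lines with one large buffer, it errs by an unbounded factor in either direction. Finally, we prove lower bounds for three kinds of refinement. In particular, decoupling into disjoint, exactly solved blocks needs chains with at least $2^{2/\eta-1}$ states to guarantee relative error $\eta$.

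## I. Introduction

A relay with limited memory must sometimes refuse a packet, and a refusal holds up the nodes behind it. The buffers of a line network therefore form one Markov chain, whose size is exponential in the number of hops. The usual remedy is to analyze each node alone, describe its neighbors by an arrival rate and a blocking probability, and iterate. Vellambi, Torabkhani and Fekri [1] developed this method for erasure links. They observed a throughput error of about 1.5% on lines with identical links, and used the method to predict delay and to classify congested nodes. This work asks how much of that accuracy can be guaranteed when the links differ.

The journal version [2] proves that the iteration has a unique fixed point and adds a finer estimate based on renewal processes. It assesses both estimates by simulation. Similar decompositions are standard for production lines [3], and the equations of [1] coincide with the aggregation procedure for Bernoulli lines [4], [5]. The accuracy statement known for that procedure involves a dependence parameter of the exact chain, which is evaluated numerically. For exponential servers, product-form bounds are available [6], and one decomposition is known to give a lower bound on three-server lines [7]. Lakatos, Chou and Kolomeisky [8] found by simulation that simple mean-field theory performs poorly for exclusion processes with alternating rates. We know of no earlier determination of the worst-case error of such a method.

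Our tools come from queueing theory and percolation. The representation of lines with blocking by heaviest paths is standard; see Seppäläinen [9] and Martin [10]. So is the use of convex order to compare cycle times [11]. Our main new step is a reduction. After a shift by half an epoch, every network is dominated by a convex combination of exponential lines whose buffers all hold at least two packets.

Our contributions are the following.

1. We find the exact worst-case ratio of the estimate of [1] to the capacity, both over all networks and, for unit buffers, at each hop length. We also obtain a sharp lower bound on the capacity of any line in terms of its two-hop capacities.
2. We show that the delay estimate and the node classification of [1] can fail completely on four hops.
3. We give lower bounds on the worst-case error of all estimates that summarize the upstream network by one monotone parameter, of the renewal estimate of [2], and of decoupling into disjoint blocks.

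Section II fixes the model. Section III analyzes the capacity estimate, and Section IV treats delay. Sections V and VI consider the refinements, and Section VII concludes.

## II. Problem Statement and Network Model

We use the model of [1]. The nodes are $v_0,\dots,v_h$, with $h\ge2$. Link $i$ joins $v_{i-1}$ to $v_i$ and erases packets with probability $\varepsilon_i\in(0,1)$, independently over links and epochs. Write $p_i=1-\varepsilon_i$ and $x_i=1/p_i$. The source always has packets, the destination accepts all of them, and the intermediate node $v_i$ stores at most $m_i\ge1$. Let $\mathcal M=(m_1,\dots,m_{h-1})$.

A node that is non-empty at the start of an epoch sends its oldest packet. The packet moves if it is not erased and the receiver has room after its own transmission in that epoch. The throughput of this scheme is the *capacity* $C$, and we put $T=1/C$.

Consider two hops with success probabilities $r,s$ and buffer $m$. The occupancy is a birth-death chain. It moves up with probability $r$ from state $0$ and $r(1-s)$ from the other non-full states, and it moves down with probability $(1-r)s$. Let $u_m(r,s)$ be the stationary probability that the node is non-empty, so that the capacity is $\Phi_m(r,s)=s\,u_m(r,s)$. With $a=1/r-1$ and $b=1/s-1$, the balance equations give

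$$\frac{u_m}{1-u_m}=\frac1{as}\sum_{l=0}^{m-1}(b/a)^l,\qquad \frac1{\Phi_m}=1+F_m(a,b),\tag{1}$$

where

$$F_m(a,b)=b+\frac{a}{\sum_{l=0}^{m-1}(b/a)^l}=\frac{\sum_{l=0}^{m}a^lb^{m-l}}{\sum_{l=0}^{m-1}a^lb^{m-1-l}}.\tag{2}$$

The function $F_m$ is symmetric, homogeneous of degree one, increasing in each variable, and at least $\max(a,b)$. Also $F_1(a,b)=a+b$ and $F_m(a,a)=(1+1/m)a$. By (1), $\Phi_m$ increases in both variables, while $u_m$ increases in $r$ and decreases in $s$.

The *iterative estimate* $C^*$ treats $v_i$ as such a chain. Its arrival probability is $r_i$, and its service probability is $s_i=p_{i+1}(1-p_{b,i+1})$, where $p_{b,i+1}$ is the estimated blocking probability of $v_{i+1}$. The fixed point, which is unique by [2, Thm. 3], satisfies

$$r_1=p_1,\quad s_{h-1}=p_h,\quad \Phi_{m_i}(r_i,s_i)=C^*,\quad r_{i+1}=p_{i+1}u_{m_i}(r_i,s_i).\tag{3}$$

The last equation can also be written $r_{i+1}s_i=p_{i+1}C^*$. Our problem is to bound $C^*/C$.

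We compare both quantities with the smallest two-hop capacity,

$$U=\min_{1\le i<h}\Phi_{m_i}(p_i,p_{i+1}).$$

Since $r_i\le p_i$ and $s_i\le p_{i+1}$, we have

$$C^*\le U\le\min_i p_i.\tag{4}$$

Throughout, $[n]=\{1,\dots,n\}$, geometric variables take values in $\{1,2,\dots\}$, and $\omega$, $\omega(i,j)$ denote independent exponential variables of mean one.

## III. Worst-Case Analysis of the Capacity Estimate

### A. Paths and Exponential Lines

Start with empty buffers, and let $\tau(i,j)$ be the epoch in which packet $j$ crosses link $i$. Then $\tau(1,1)=S(1,1)$ and, omitting undefined terms,

$$\tau(i,j)=\max\{\tau(i-1,j),\ \tau(i,j-1),\ \tau(i+1,j-m_i)-1\}+S(i,j).$$

Here $S(i,j)$ counts the epochs in which only an erasure could stop packet $j$ from crossing link $i$. Whether an epoch is of this kind is decided by earlier epochs and by links further downstream. Hence the $S(i,j)$ are independent and geometric, with means $x_i$.

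A *path* runs from $(1,1)$ to $(h,N)$ in $[h]\times[N]$. From the site $(i,j)$ it steps *forward* to $(i+1,j)$, *vertically* to $(i,j+1)$, or *backward* to $(i-1,j+m_{i-1})$. Unrolling the recursion gives

$$\tau(h,N)=\max_{\pi}\Big(\sum_{(i,j)\in\pi}S(i,j)-\#\{\text{backward steps of }\pi\}\Big).\tag{5}$$

By ergodicity, $\tau(h,N)/N\to T$ almost surely. The convergence also holds in mean, because $\tau(h,N)$ is at most the sum of all $hN$ weights. This bound, and the restriction of (5) to two adjacent links, give

$$T\le\sum_i x_i,\qquad C\le U.\tag{6}$$

For $y\in[0,\infty)^h$, define

$$\Lambda(y,\mathcal M)=\lim_{N\to\infty}\frac1N\,\mathbb E\max_\pi\sum_{(i,j)\in\pi}y_i\,\omega(i,j).$$

The site $(i',j')$ can be reached from $(i,j)$ exactly when $j'-j\ge\sum_{l=i'}^{i-1}m_l$, where an empty sum is zero. Since the weights are non-negative, the maximum may be taken over the chains of this partial order. Its mean is then subadditive in $N$, so the limit exists. Two properties follow from the same description.

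- **P1.** $\Lambda$ is convex, non-decreasing and homogeneous of degree one in $y$. It is non-increasing in each $m_i$.
- **P2.** A link with $y_i=0$ can be deleted without changing $\Lambda$, if its two adjacent buffers are replaced by their sum. At an end of the line, its one adjacent buffer is dropped.

Call a link *fast* if $p_i=1/2$. Any other fixed probability would serve.

**Lemma 1.** *Let $x_i=ty_i>1$ when $y_i>0$, and let link $i$ be fast when $y_i=0$. Then $|T-t\Lambda(y,\mathcal M)|\le4h+1$.*

*Proof.* Take $S(i,j)=\lceil\omega(i,j)/\lambda_i\rceil$ with $\lambda_i=-\ln(1-1/x_i)$. Since $x_i-1\le1/\lambda_i\le x_i$, we have $|S(i,j)-ty_i\omega(i,j)|\le1+3\omega(i,j)$. There are $hN$ sites, and a path has at most $N$ backward steps. ∎

Letting $t\to\infty$ in (1) now shows that $\Lambda((y_1,y_2),m)=F_m(y_1,y_2)$.

### B. The Constants $\gamma_m$

Let $\gamma_m(n)$ be the value of $\Lambda$ for $n$ links with all $y_i=1$ and all buffers equal to $m$. It is non-decreasing in $n$ by P1 and P2, and we set $\gamma_m=\lim_n\gamma_m(n)$.

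Equivalently, $1/\gamma_m(n)$ is the throughput of the continuous-time line in which each link moves a packet at rate one whenever it can. This is the totally asymmetric $m$-exclusion process with a saturated source. We have

$$\gamma_2(1)=1,\qquad\gamma_2(2)=3/2,\qquad\gamma_2(3)=45/26.$$

For the last value, the stationary weights of the states $00,01,02,10,11,12,20,21,22$ are $4,4,3,5,6,4,10,5,4$.

Let $G(a,b)$ be the largest sum of the $\omega(i,j)$ along an up-right path in $[a]\times[b]$. We use two known facts. The first is due to Rost (see [12, Thm. 1.6]):

$$\lim_{l\to\infty}l^{-1}\,\mathbb E\,G(\lfloor al\rfloor,\lfloor bl\rfloor)=(\sqrt a+\sqrt b)^2.\tag{7}$$

The second follows from an identity of Rains (see [13, Prop. 2.1 and Lemma 3.1]). For $0<z<w<1$,

$$\mathbb E\,e^{(w-z)G(a,b)}\le\Big(\frac wz\Big)^a\Big(\frac{1-z}{1-w}\Big)^b.\tag{8}$$

The lower bound in the next lemma corresponds to the flux bound of [9]. We include a proof because its construction is used again.

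**Lemma 2.** *$1+2/m\le\gamma_m\le\min\{(1+m^{-1/2})^2,\ 1+4/m\}$. In particular, $2\le\gamma_2\le\frac32+\sqrt2$.*

*Proof.* On $a$ links, let a path cross an $a\times b$ rectangle using forward and vertical steps. Let it then return through a sheared $a\times b$ rectangle using backward and vertical steps. The best such round trip has mean weight $2\,\mathbb E G(a,b)$ and occupies $2b+m(a-1)$ rows. Repeat it, with $a=4l$ and $b=m^2l$. Letting $l\to\infty$ in (7) gives

$$\gamma_m\ge\frac{2(m+2)^2}{2m^2+4m}=1+\frac2m.$$

The map $(i,j)\mapsto(i+\lfloor j/m\rfloor,j)$ is injective, and both of its coordinates are non-decreasing along paths. So (7) gives $\gamma_m\le(1+m^{-1/2})^2$. This is at most $1+4/m$ for $m\le2$.

Now let $m\ge3$, and let $W$ be the maximal path weight on $[n]\times[N]$. A path with $B$ backward steps has $L=2B+n-1$ non-vertical steps and $N-1-mB$ vertical ones. Fix the sequence of directions of the non-vertical steps, in one of at most $2^L$ ways. The paths with this sequence correspond to the up-right paths of an $(L+1)\times(N-mB)$ grid.

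Several grid points may represent the same site, but no up-right path contains two of them. Giving these points independent weights stochastically increases the maximum, as in McDiarmid's comparison [14]. Indeed, given all other weights, the maximum changes from $\max\{c_0,\max_q c_q+\omega\}$ to $\max\{c_0,\max_q(c_q+\omega_q)\}$ for some constants $c_q$. Treating one site at a time shows that the maximum is dominated by $G(L+1,N-mB)$.

Put $\theta=(\ln36)/m$, $z=(e^\theta-1)/(3e^\theta-1)$ and $w=3z$, so that $(1-z)/(1-w)=e^\theta$. By (8),

$$\mathbb E\,e^{2zW}\le\sum_B2^L3^{L+1}e^{\theta(N-mB)}\le3\cdot6^{n-1}Ne^{\theta N}.$$

Jensen's inequality then gives

$$\gamma_m\le\frac{\theta}{2z}=\theta+\frac\theta2\coth\frac\theta2\le1+\theta+\frac{\theta^2}{12}\le1+\frac4m.\qquad∎$$

### C. A Lower Bound on the Capacity

A geometric variable is less variable than an exponential one of the same mean. The sharp constant needs the following stronger form of this fact.

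**Lemma 3.** *If $S$ is geometric with mean $x\ge1$, then $\mathbb Ef(S)\le\mathbb Ef\big(\tfrac12+(x-\tfrac12)\omega\big)$ for every convex $f$.*

*Proof.* Put $y=x-\frac12$ and $Z=\frac12+y\omega$. The means agree, so it suffices to show that $\mathbb E(S-t)_+\le\mathbb E(Z-t)_+$ for all $t$. For $t\le1$, the left side is $x-t$, and Jensen's inequality applies.

Otherwise write $t=k+\frac12+d$, with $k\ge1$ an integer and $|d|\le\frac12$. Then

$$\mathbb E(S-t)_+=\Big(\frac{2y-1}{2y+1}\Big)^k(y-d)\le e^{-k/y}\cdot ye^{-d/y}=\mathbb E(Z-t)_+ .$$

Here we used $(1-v)/(1+v)\le e^{-2v}$ with $v=1/(2y)\in(0,1]$. ∎

**Lemma 4.** *Let $g$ be the number of nodes with $m_i\ge2$. Then*

$$U\le\gamma_2\big(\lceil(h+g)/2\rceil\big)\,C.$$

*If all $m_i\ge m$, then also $U\le\gamma_mC$.*

*Proof. Step 1: reduction to unit buffers.* Replace each node with $m_i\ge2$ by two unit nodes joined by a perfect link, on which $x=1$ and $S\equiv1$. Every old path yields a new path of at least the same value in (5). A forward step across the node becomes two forward steps. A backward step becomes two backward steps followed by $m_i-2$ vertical ones, and the site on the perfect link pays for the extra backward step.

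The new line has $h'=h+g$ links. After renumbering them,

$$x_i+x_{i+1}-1\le1/U\qquad(1\le i<h').\tag{9}$$

At an original unit node, the left side is $1/\Phi_1(p_i,p_{i+1})$. At a new node, (9) follows from (4).

*Step 2: exponential weights.* With unit buffers, a vertical step from $(i,j)$ can be replaced by a detour through $(i+1,j)$ or $(i-1,j+1)$. This changes the value by $S-1\ge0$. So we may restrict (5) to paths with no vertical steps. Each of them has $N-1$ backward steps and $2N+h'-2$ sites.

The restricted maximum is convex in each weight, so Lemma 3 can be applied to one site at a time. The constants $\frac12$ cancel the backward steps, leaving only $h'/2$. Therefore

$$T\le\Lambda(y,\mathbf 1),\qquad y_i=x_i-\tfrac12.$$

*Step 3: convex decomposition.* By (9), the vector $z=Uy$ satisfies $z_i\ge0$ and $z_i+z_{i+1}\le1$. We apply the standard rounding for independent sets in bipartite graphs. Let $\Theta$ be uniform on $[0,1]$, and put

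$$\xi_i=\mathbf 1\{\Theta<z_i\}\ \ (i\text{ odd}),\qquad\xi_i=\mathbf 1\{\Theta>1-z_i\}\ \ (i\text{ even}).$$

Then $\mathbb E\xi=z$, and no two adjacent entries of $\xi$ equal one. Deleting the zero entries by P2 leaves at most $\lceil h'/2\rceil$ links, separated by buffers of size at least two. By P1,

$$UT\le\Lambda(z,\mathbf 1)\le\mathbb E\,\Lambda(\xi,\mathbf 1)\le\gamma_2(\lceil h'/2\rceil).$$

For the second claim, return to the original line. Drop the negative term in (5) and apply Lemma 3. Let $W$ be the largest sum of the $\omega(i,j)$ along a path. Every path has at most $\mathbb EW$ sites, so

$$\mathbb E\tau(h,N)\le\tfrac12\mathbb EW+(\max_ix_i-\tfrac12)\,\mathbb EW.$$

Hence $T\le\gamma_m\max_ix_i\le\gamma_m/U$. ∎

### D. A Lower Bound on the Estimate

Call a sequence of pairs $(r_i,s_i)\in(0,1)^2$, $1\le i<h$, *$R$-feasible* if

$$r_1\le p_1,\quad s_{h-1}\le p_h,\quad\Phi_{m_i}(r_i,s_i)\ge R,\quad r_{i+1}\le p_{i+1}u_{m_i}(r_i,s_i).\tag{10}$$

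**Lemma 5.** *$C^*\ge R$ if and only if an $R$-feasible sequence exists. In particular, $C^*\ge R$ if $0<R\le\min_ip_i$ and*

$$\Phi_{m_i}\big(\sqrt{Rp_i},\sqrt{Rp_{i+1}}\big)\ge R\qquad(1\le i<h).\tag{11}$$

*Proof.* The solution $(r_i^*,s_i^*)$ of (3) is $R$-feasible for every $R\le C^*$.

Conversely, let $(r_i,s_i)$ be $R$-feasible and suppose that $C^*<R$. If $r_i^*\ge r_i$, then $s_i^*<s_i$ by the monotonicity of $\Phi$. The monotonicity of $u$ then gives $r_{i+1}^*\ge r_{i+1}$. Since $r_1^*=p_1\ge r_1$, induction yields $p_h=s_{h-1}^*<s_{h-1}$, a contradiction.

Under (11), the choice $r_i=\sqrt{Rp_i}$, $s_i=\sqrt{Rp_{i+1}}$ is feasible, because $p_{i+1}u_{m_i}(r_i,s_i)\ge p_{i+1}R/s_i=r_{i+1}$. ∎

**Lemma 6.** *If all $m_i\ge m$, then $U\le(1+1/m)\,C^*$.*

*Proof.* Let $\mu_k=\int_0^1(a+v(b-a))^k\,dv$. By (2), $F_k(a,b)=(1+1/k)\mu_k/\mu_{k-1}$. The derivative of $\mu_k/\mu_{k-1}$ in the direction $(1,1)$ equals $1$ for $k=1$. For $k\ge2$ it equals $k-(k-1)\mu_k\mu_{k-2}/\mu_{k-1}^2$, which is at most $1$ by the Cauchy–Schwarz inequality. Hence, with $\kappa=1+1/m$,

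$$F_{m_i}(a+c,b+c)\le F_{m_i}(a,b)+\kappa c\qquad(c\ge0).$$

Put $V=1/U$, $R=U/\kappa$ and $c=(V+\kappa-2)/2>0$. Then

$$\frac1{\sqrt{Rp_i}}-1=\sqrt{V\kappa x_i}-1\le\frac{V+\kappa x_i}2-1=\frac\kappa2(x_i-1)+c.$$

Also $F_{m_i}(x_i-1,x_{i+1}-1)\le V-1$. So the reciprocal of the left side of (11) is at most

$$1+\frac\kappa2(V-1)+\kappa c=\kappa V+\frac{(\kappa-1)(\kappa-2)}2\le\frac1R.\qquad∎$$

### E. Networks on Which Decoupling Fails

A fast link between two slow ones makes its two adjacent buffers act as one. Decoupling loses this relation and concludes that the slow links almost never wait. We prove this for a wider family of estimates, which is needed again in Section VI.

Choose *cuts* $1=c_0<c_1<\dots<c_K=h$. Block $j$ consists of the links $c_{j-1},\dots,c_j$ and the nodes between them. Different blocks therefore share no buffer. Let $\Psi_j(r,s)$ be the exact capacity of block $j$ when its first and last links are given success probabilities $r$ and $s$. A *block estimate* is any $\widehat C>0$ that solves

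$$r_1=p_1,\quad s_K=p_h,\quad\Psi_j(r_j,s_j)=\widehat C,\quad r_{j+1}s_j=p_{c_j}\widehat C.\tag{12}$$

Thus the independence assumptions of [1] are made only at the cuts. If every link is a cut, then (12) is (3).

**Lemma 7.** *Suppose that each link is either fast or slow, where slow means $p_i=p$. Suppose also that no block contains two slow links, counting its end links. If $0<\eta<1$ and $\delta:=p(4/\eta+2h)\le\eta/4$, then every block estimate exceeds $(1-\eta)p$.*

*Proof.* Suppose that $\widehat C\le(1-\eta)p$. Put $w_0=1$ and $w_j=\widehat C/s_j$, so that $r_j=p_{c_{j-1}}w_{j-1}$. Apply the first inequality of (6) to block $j$ and multiply by $\widehat C$. This gives

$$w_j\ge1-\frac{\widehat C\,x_{c_{j-1}}}{w_{j-1}}-\widehat C\sum_{c_{j-1}<i<c_j}x_i.\tag{13}$$

We claim that $w_j\ge1-\delta$ if link $c_j$ is slow, and $w_j\ge\eta/2$ if it is fast. This holds for $j=0$. Assume it for $j-1$. The fast links together subtract at most $4p/\eta+2hp=\delta$ in (13). A slow link subtracts at most $(1-\eta)/(1-\delta)\le1-\eta+\delta$.

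If link $c_j$ is slow, no slow link appears in (13), so $w_j\ge1-\delta$. Otherwise at most one appears, so $w_j\ge\eta-2\delta\ge\eta/2$. This proves the claim.

However, $w_K=\widehat C/p_h$. This is at most $1-\eta<1-\delta$ if link $h$ is slow, and at most $2p<\eta/2$ if it is fast. Both cases contradict the claim. ∎

We can now state the main result.

**Theorem 1.**

*(a) Every line network satisfies $C/2\le C^*\le\gamma_2C$, and the supremum of $C^*/C$ over all line networks equals $\gamma_2$.*

*(b) Over $h$-hop networks with unit buffers, the supremum of $C^*/C$ equals $\gamma_2(\lceil h/2\rceil)$. It is $3/2$ for $h=3,4$ and $45/26$ for $h=5,6$.*

*(c) Networks with all $m_i\ge m$ satisfy $C^*\ge C/(1+1/m)$. Over these networks, the supremum of $C^*/C$ lies between $1+1/m$ and $1+4/m$.*

*Proof.* The upper bounds on $C^*$ follow from (4) and Lemmas 2 and 4. The lower bounds on $C^*$ follow from (6) and Lemma 6.

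For the examples, let every buffer equal $m$, let the odd links be slow, and let the even links be fast. As $p\to0$, Lemma 7 gives $\liminf C^*/p\ge1$. Lemma 1 and P2 give $p/C\to\gamma_{2m}(\lceil h/2\rceil)$. Taking $m=1$ proves (b). Letting $h\to\infty$ proves (a), and also (c), since $\gamma_{2m}\ge1+1/m$. ∎

**Corollary 1.** *Every line network satisfies $U/\gamma_2\le C\le U$, and neither constant can be improved.*

Here sharpness follows from (4), Theorem 1(a) and the case $h=2$. So the worst overestimate by the iteration is the same as that by the closed formula $U$. Moreover, $U/1.71$ is always within a factor $1.71$ of the capacity, a guarantee that $C^*$ does not meet.

### F. An Example with Moderate Parameters

The extremal networks have very lossy links, but substantial errors also occur near the parameters simulated in [1]. Let all buffers hold five packets, and let the erasure probabilities alternate between $0.5$ and $0.1$.

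For $R=1/2.04$, the reciprocal of the left side of (11) is at most

$$1+F_5(0.51,1.02)=2.02+0.51/31<2.04.$$

Hence $C^*>0.49$ for every $h$.

For the true capacity, apply the round trip of Lemma 2 to $l$ consecutive links with $\varepsilon_i=0.5$, using rectangles of height $50l$. By [12, Thm. 1.1], the heaviest up-right path in an $l\times50l$ rectangle with weights $S-1$ has mean $\big(2(1+\sqrt{50/2})^2-1\big)l+o(l)=71l+o(l)$. Each forward or vertical step adds one more unit in (5).

A round trip therefore has mean value at least $(142+2+100)l+o(l)$, and it occupies at most $110l$ rows. Since $110/244<0.451$, we get $C<0.451$ for all large $h$. The error then exceeds 8.6%.

## IV. Packet Delay

As in [1], the delay of a packet runs from the moment the source starts to send it until it is delivered. Let $n_i$ be the stationary occupancy of $v_i$. By Little's law, the mean delay is

$$D=\Big(1+\sum_i\mathbb En_i\Big)\Big/C.$$

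The delay estimate of [1] convolves a geometric source term of mean $1/C^*$ with the sojourn times in the decoupled chains. Its mean is therefore $D^*=(1+\sum_i\mathbb E^*n_i)/C^*$, where $\mathbb E^*$ refers to those chains. By Theorem 1, $D$ and $D^*$ differ by at most a factor $\gamma_2(1+\sum_im_i)$. We show that this order is attained.

Let $\mathcal G$ be the three-hop line with $x=(13,2,13)$ and unit buffers. A path without vertical steps goes from $(2,j)$ to $(2,j+1)$ through either $(3,j)$ or $(1,j+1)$. Hence

$$T=2-1+\mathbb E\max\{S(3,1),S(1,2)\}=1+26-\tfrac{169}{25}=20.24.$$

On the other hand, (3) is solved by $s_1=r_2=1/6$, so $1/C^*=18$. A link with $x=19$ is thus faster than $\mathcal G$, but appears slower.

**Theorem 2.** *Let $\mathcal N_1$ have $x=(13,2,13,19)$ and $\mathcal M=(1,1,M)$, and let $\mathcal N_2$ be its reversal. As $M\to\infty$,*

$$D=O(1),\ \ D^*=\Theta(M)\ \text{ on }\mathcal N_1;\qquad D=\Theta(M),\ \ D^*=O(1)\ \text{ on }\mathcal N_2.$$

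*Proof.* By (4), (6) and Theorem 1, both $C$ and $C^*$ lie in $[1/94,1/19]$. It remains to find the occupancy of the large node.

*The estimate.* On $\mathcal N_1$, put $T^*=1/C^*\ge19$. Equations (3) give, in turn,

$$\frac1{s_1}=T^*-12,\qquad\frac1{r_2}=\frac{2T^*}{T^*-12}\le\frac{38}7,\qquad r_3=\frac{T^*+1-1/r_2}{13\,T^*}\ge\frac{102}{1729}>\frac1{17}.$$

Since $s_3=1/19$, the stationary probabilities of the decoupled chain grow by a factor of at least $9/8$ per state. So $\mathbb E^*n_3=M-O(1)$.

Equations (3) are invariant under reversing the line and exchanging $r$ with $s$. On $\mathcal N_2$ we therefore have $r_1=1/19$ and $s_1>1/17$, so $\mathbb E^*n_1=O(1)$.

*The exact chain.* Fix $L$ such that, from any initial state, each link of the isolated line $\mathcal G$ carries on average at most $L/20$ packets in $L$ epochs. This remains true when $\mathcal G$ is part of a longer line. To see this, let $X_i(l)$ indicate that link $i$ does not erase in epoch $l$. The cumulative counts obey the monotone recursion

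$$A_i(l)=\min\{A_i(l-1)+X_i(l),\ A_{i-1}(l-1)+n_{i-1}(0),\ A_{i+1}(l)+m_i-n_i(0)\},$$

and extending the line only adds terms to these minima.

Let $Z=n_3$ on $\mathcal N_1$ and $Z=M-n_1$ on $\mathcal N_2$. Let $\Delta$ be the change in $Z$ over $L$ epochs, so that $|\Delta|\le L$. If $Z\ge L$, the link with $x=19$ is neither starved nor blocked during these epochs. The conditional mean of $\Delta$ is then at most $L/20-L/19=-L/380$. In the steady state,

$$0=\mathbb E[2Z\Delta+\Delta^2]\le-\frac L{190}\,\mathbb E[Z;\,Z\ge L]+3L^2.$$

Hence $\mathbb EZ\le571L$ for every $M$. ∎

The same networks defeat the classification in [1]. The estimate labels the large node of $\mathcal N_1$ as Type 1 (congested), although it holds $O(1)$ packets on average. It labels the large node of $\mathcal N_2$ as Type 3 (starved), although it has only $O(1)$ free places on average.

## V. Results on Refined Estimates

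### A. Other Update Equations

One might keep a single arrival rate per link and look for better equations. To cover such attempts, split a network just after one of its links, other than the last, into a *head* $P$ and a *tail* $Q$.

Call an estimator $\widehat C$ *single-parameter* if, for every $R>0$, the heads can be ranked, with ties allowed, so that the following holds. If $P'$ ranks at least as high as $P$, then $\widehat C(PQ)\ge R$ implies $\widehat C(P'Q)\ge R$ for every tail $Q$. The ranking may depend on $R$ and may be arbitrarily hard to compute.

The estimate $C^*$ is of this kind. For a head ending with link $i$, consider the values of $r_i$ permitted by those conditions in (10) that involve only the head. They form a downward-closed subset of $(0,1)$. Such sets are ordered by inclusion, and Lemma 5 shows that this ranking works.

**Theorem 3.** *For every single-parameter estimator, the supremum of $\max\{\widehat C/C,\ C/\widehat C\}$ over networks with at most three hops is at least $\sqrt{5720/5261}>1.042$.*

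*Proof.* Define two heads and two tails.

- $P_1$ is a link with $x=4t$.
- $P_2$ is a link with $x=7t$, then a node of size 3, then a fast link.
- $Q_1$ is a node of size 1, then a link with $x=4t$.
- $Q_2$ is a node of size 4, then a link with $x=7t$.

Let $t\to\infty$. By Lemma 1 and P2, $T/t$ tends to $F_1(4,4)=8$ on $P_1Q_1$ and to $F_7(7,7)=8$ on $P_2Q_2$. On both $P_1Q_2$ and $P_2Q_1$, it tends to $f=F_4(4,7)=5261/715$.

Suppose that the supremum is less than $\sqrt{8/f}$, and put $R=1/(t\sqrt{8f})$. For large $t$, the estimate is at least $R$ on $P_1Q_2$ and $P_2Q_1$, and below $R$ on $P_1Q_1$ and $P_2Q_2$. Then neither head can rank at least as high as the other, which is a contradiction. ∎

### B. The Renewal Estimate

The distribution-based estimate of [2] passes a whole inter-arrival distribution along each link. On three hops it is defined as follows.

Node $v_1$ is the chain of Section II with $r=p_1$ and $s=p_2(1-q)$. Node $v_2$ is fed by a renewal process whose gaps are distributed as the gaps between unerased transmissions of $v_1$. Arrivals that find no room at $v_2$ are discarded, and $q$ must equal the discarded fraction. The estimate $\widehat C$ is the departure rate of $v_2$.

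**Theorem 4.** *Let $(p_1,p_2,p_3)=(p,\frac12,p)$ and $m_1=m_2=m$. For any choice of solutions of the renewal estimate,*

$$\liminf_{p\to0}\frac{\widehat C}C\ge\Big(1+\frac1{2m}\Big)\Big(1-\frac1{2^{m+1}-1}\Big).$$

*For $m=3$, the right side is $49/45$.*

*Proof.* Lemma 1 and P2 give $p/C\to1+1/(2m)$. Put $\nu=1/(2^{m+1}-1)$ and $u=u_m(p,s)$. Conservation of flow at $v_2$ gives

$$\widehat C=p_2u(1-q)=\Phi_m(p,s)=p\,\Pr[v_2\text{ is non-empty}].$$

By (1), $\Phi_m(p,2p)/p\to1-\nu$. This settles the case $s\ge2p$.

Now let $s<2p$. Then $u\ge u_m(p,2p)\to(1-\nu)/2$, so $1-u\le2^m\nu+o(1)$. Each gap is a geometric time of mean 2, preceded with some probability $\alpha$ by a geometric idle period of mean $1/p$. The idle fraction of time is $1-u$, so $\alpha=2p(1-u)/u=O(p)$. The renewal process therefore alternates between idle periods and geometric busy periods of mean $\Omega(1/p)$.

Look back from a stationary epoch. With probability $1-o(1)$, the last $\lceil p^{-1/2}\rceil$ busy epochs were consecutive and contained at least $m$ arrivals and no success on link 3. In that case $v_2$ was full at their end. It can then be empty only if link 3 has since had $m$ successes within one idle period.

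Given that an idle period is in progress, its age is geometric with mean $1/p$ and independent of link 3. The probability of $m$ successes in that time tends to $2^{-m}$. Hence

$$\Pr[v_2\text{ is empty}]\le(1-u)2^{-m}+o(1)\le\nu+o(1).\qquad∎$$

The formulas in [2] assume distinct erasure probabilities. The proof is unchanged if $p_3\neq p$ and $p_3/p\to1$.

## VI. Accuracy and Complexity Trade-offs

The other natural refinement is to solve several nodes jointly, as in (12). The next theorem shows that accuracy can improve only slowly with the block size, and that it stays bounded away from exactness unless the cuts are adapted to the network.

**Theorem 5.** *Consider networks whose buffers all equal $m$.*

*(a) Fix $h$ and any cuts that form at least two blocks. For every $\kappa<1+1/(2m)$, there is a network on which every block estimate with these cuts exceeds $\kappa C$.*

*(b) For every $k\ge1$ and every $\kappa<\gamma_{(k+1)m}$, there is a network on which every block estimate with at most $k$ nodes per block exceeds $\kappa C$, wherever the cuts are placed.*

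*Proof.* For (a), make links $c_1-1$ and $c_1+1$ slow and all others fast. No block contains both slow links, so Lemma 7 applies. By Lemma 1 and P2, $p/C\to F_{2m}(1,1)=1+1/(2m)$ as $p\to0$.

For (b), choose $n\ge2$ with $\gamma_{(k+1)m}(n)>\kappa$. Take $n$ slow links, with $k$ fast links between each consecutive pair. Consecutive slow links are then $k+1$ nodes apart, so no admissible block contains two of them. Lemma 7 applies to all admissible cuts at once, and $p/C\to\gamma_{(k+1)m}(n)$. ∎

By Theorem 1, part (b) is sharp for $k=m=1$. Lemma 2 gives $\gamma_{k+1}\ge1+2/(k+1)$, and a block of $k$ unit buffers has $2^k$ states. This yields the following.

**Corollary 2.** *A block method that guarantees relative error at most $\eta$ on all lines with unit buffers must use, on some line, a block of at least $2/\eta-1$ nodes. The chain of that block has at least $2^{2/\eta-1}$ states.*

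For example, guaranteeing by this method the 1.5% observed in [1] would require blocks of at least 133 nodes.

## VII. Conclusions

The iterative estimate of [1] is within a universal factor of the capacity, and the best such factor is the exclusion constant $\gamma_2$. Its worst-case error decays only in inverse proportion to the smallest buffer size. Its delay prediction can be wrong by a factor proportional to the total memory. Better update equations, renewal arrivals and blocks of bounded size each leave a positive worst-case error.

Several questions remain open. We have no closed form for $\gamma_2$, only the bounds $2\le\gamma_2\le\frac32+\sqrt2$. We do not claim that the factor 2 for underestimation is sharp, nor that the constants in Theorems 3 and 4 are. Methods whose blocks share buffers are not covered by Theorem 5.

## References

[1] B. N. Vellambi, N. Torabkhani and F. Fekri, "Study of throughput and delay in finite-buffer line networks," arXiv:1103.1403, 2011.

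[2] B. N. Vellambi, N. Torabkhani and F. Fekri, "Throughput and latency in finite-buffer line networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:1012.2628.

[3] S. B. Gershwin, "An efficient decomposition method for the approximate evaluation of tandem queues with finite storage space and blocking," *Oper. Res.*, vol. 35, 1987.

[4] D. Jacobs and S. M. Meerkov, "A system-theoretic property of serial production lines: improvability," *Int. J. Systems Sci.*, vol. 26, 1995.

[5] J. Li and S. M. Meerkov, *Production Systems Engineering*. Springer, 2009.

[6] N. M. van Dijk and B. F. Lamond, "Simple bounds for finite single-server exponential tandem queues," *Oper. Res.*, vol. 36, 1988.

[7] J. G. Shanthikumar and M. A. Jafari, "Bounding the performance of tandem queues with finite buffer spaces," *Ann. Oper. Res.*, vol. 48, 1994.

[8] G. Lakatos, T. Chou and A. Kolomeisky, "Steady-state properties of a totally asymmetric exclusion process with periodic structure," *Phys. Rev. E*, vol. 71, 2005; arXiv:cond-mat/0310680.

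[9] T. Seppäläinen, "Existence of hydrodynamics for the totally asymmetric simple K-exclusion process," *Ann. Probab.*, vol. 27, 1999.

[10] J. B. Martin, "Large tandem queueing networks with blocking," *Queueing Syst.*, vol. 41, 2002.

[11] F. Baccelli and Z. Liu, "Comparison properties of stochastic decision free Petri nets," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[12] K. Johansson, "Shape fluctuations and random matrices," *Commun. Math. Phys.*, vol. 209, 2000; arXiv:math/9903134.

[13] E. Emrah, C. Janjigian and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285, 2020.

[14] C. McDiarmid, "General percolation and random graphs," *Adv. Appl. Probab.*, vol. 13, 1981.
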